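# ScaledGD Finds the Best Low-Rank Approximation at Every Stable Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the factors have lower rank than the target, the existing guarantee for scaled gradient descent (ScaledGD) with Nyström initialization is "weak optimality", a condition that does not determine the learned subspace. This work proves convergence to the true optimum. For every positive semidefinite target, every smaller rank and every constant step size in $(0,1)$, ScaledGD converges almost surely to a best low-rank approximation. When the relative eigengap $\gamma$ is positive, the exact linear rate depends on the target only through $\gamma$. The loss is not monotone at these step sizes, and the proof uses a new global Lyapunov function. The analysis also gives finite-time bounds, settles the convergence problem for the NIC subspace algorithm posed by Hua and Chen (2004), and shows that Gauss–Newton converges globally with full steps. For asymmetric problems, alternating ScaledGD converges globally for step sizes up to 2 and attains the accelerated rate $1-\Theta(\sqrt\gamma)$.

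## 1 Introduction

Preconditioning lets gradient methods for low-rank factorization take steps of constant size, whatever the condition number. What is known about the global effect of such steps mostly concerns targets that the factors can fit exactly. This work studies the *under-parametrized* problems $\min_X\|XX^\top-A\|_F^2$ and $\min_{X,Y}\|XY^\top-A\|_F^2$, in which the factors have $r<\operatorname{rank}(A)$ columns. This is the setting of principal component analysis, and of a low-rank adapter whose ideal update has higher rank.

Li et al. (2024) introduced Nyström initialization and obtained very fast rates for ScaledGD when $r\ge\operatorname{rank}(A)$. For smaller $r$, their symmetric guarantee is *weak optimality*, $X^\top A^\dagger X=I$. Every $r$-dimensional subspace of the range of $A$ has a basis satisfying this equation, and so does every full-rank saddle point. Whether ScaledGD solves the under-parametrized problem was therefore left open. In other coordinates, Hua and Chen (2004) had already described the same question as a long-standing open problem.

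There are two obstacles. The loss can increase without bound in one step, since a nearly singular iterate is sent far away. Moreover, when $r\ge2$ the preconditioner acts as a matrix-valued shift, so the usual analysis of the power method does not apply.

We overcome both by tracking the part of $A$ that the iterate misses. *Every eigenvalue of $A$, compressed to the orthogonal complement of $X_t$, is nonincreasing in $t$.* The decrease also pays for all overshoots in the scale of $X_t$. Our contributions, compared with prior results in Tab. 1, are as follows.

- **Global optimality.** Nyström-initialized ScaledGD converges almost surely to a global minimizer for every $\eta\in(0,1)$. No eigengap, damping or small initialization is needed. The range of step sizes is sharp, and we determine the exact rate.
- **Finite-time rates.** We give an explicit basin of linear convergence that places no restriction on the scale of $X$. A two-phase schedule needs $\tilde O(1/\gamma)$ iterations in total, with no polynomial dependence on rank, dimension or condition number.
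- **Other algorithms.** Global convergence extends to NIC, to full-step Gauss–Newton, and to over-relaxed alternating ScaledGD on asymmetric problems.

**Table 1.** Guarantees under under-parametrization. A "factor" is the exact asymptotic contraction per iteration.

| setting | alg. | ref. | step size | optimality | rate |
|---|---|---|---|---|---|
| symmetric | ScaledGD | Li et al. (2024) | $O(\epsilon/r)$ | weak | $O(\frac r\epsilon\log\frac1\epsilon)$ |
| symmetric, $r=1$ | ScaledGD | Jedra and Shah (2025) | $1/2$ | global | $O(\frac1\gamma\log\frac1{\gamma\epsilon})$ |
| symmetric | ScaledGD | **Theorem 2** | any in $(0,1)$ | global | factor $\max\{\lvert1-2\eta\rvert,1-\eta\gamma\}$ |
| symmetric | ScaledGD | **Theorem 4** | $1$, then $1/2$ | global | $\tilde O(1/\gamma)$ |
| symmetric | Gauss–Newton | **Theorem 5** | $1$ | global | factor $1-\gamma$ |
| asymmetric | ScaledGD | Li et al. (2024) | $1$ | weak | $O(1)$ |
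| asymmetric | alternating ScaledGD | **Theorem 6** | $\eta_*\in(1,2)$ | global | factor $\le1-\sqrt\gamma$ |

**Notation.** $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\preceq$ is the semidefinite order. The target has rank $d>r$ and singular values $1=\sigma_1\ge\dots\ge\sigma_d>0$. We put $\gamma=1-\sigma_{r+1}/\sigma_r$ and $\kappa_r=1/\sigma_r$. If $\gamma>0$, then $A_r$ is the unique best rank-$r$ approximation. A subscript $+$ marks the next iterate, and $\tilde O$ hides logarithmic factors.

### 1.1 Related works

**Preconditioned factorization.** Tong et al. (2021) proved local convergence of ScaledGD, and Xu et al. (2023) analyzed a damped version from small initialization. For plain gradient descent on general targets, see Jiang et al. (2023). The closest recent work is Jedra and Shah (2025), who prove global linear convergence of ScaledGD for $r=1$. They reach higher ranks by deflation, with bounds that depend on all of the first $r$ gaps. Liu et al. (2025) prove almost sure convergence of a related single-vector method for all step sizes in $(0,1)$.

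**Subspace computation.** The NIC algorithm is due to Miao and Hua (1998). Hua and Chen (2004) record that its convergence was known only in a limiting regime of the step parameter. Liu et al. (2015) introduced the Gauss–Newton method considered here. Their global analysis shortens the step, while the full step has a local linear rate. Zhou et al. (2022) show that the captured trace increases along the continuous-time Gauss–Newton flow. Our Lemma 2 holds for each eigenvalue separately and for large discrete steps.

## 2 Global optimality for symmetric matrix factorization

### 2.1 Preliminaries

Let $A\in\mathbb R^{m\times m}$ be positive semidefinite and $f(X)=\frac14\|XX^\top-A\|_F^2$. ScaledGD with Nyström initialization is
$$X_{t+1}=(1-\eta)X_t+\eta AX_t(X_t^\top X_t)^{-1},\qquad X_0=A\Omega, \tag{1}$$
where $\Omega$ has i.i.d. $\mathcal N(0,\xi^2)$ entries and $\xi>0$ is arbitrary.

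Call $X$ *aligned* if it has full column rank and its columns lie in the range of $A$. As Li et al. (2024) observe, the iterates stay in that range. We therefore work in its eigenbasis, where
$$A=\operatorname{diag}(\sigma_1,\dots,\sigma_d)\succ0,\qquad X\in\mathbb R^{d\times r}.$$
In these coordinates $X_0$ has a density, so it is aligned almost surely.

### 2.2 A global Lyapunov function

Let the columns of $W$ be an orthonormal basis of $\operatorname{range}(X)^\perp$, and let $\mu_1\ge\dots\ge\mu_{d-r}$ be the eigenvalues of $W^\top AW$. Cauchy interlacing gives $\mu_j\ge\sigma_{r+j}$.

**Lemma 1.** *If $X$ is aligned and $\eta\in(0,1]$, then $X_+$ is aligned and $\mu_j(X_+)\le\mu_j(X)$ for every $j$.*

We measure the error in the subspace and the error in scale separately:
$$E(X)=\sum_{j=1}^{d-r}\log\frac{\mu_j}{\sigma_{r+j}},\qquad \ell(X)=\big\|\log(X^\top A^{-1}X)\big\|,\qquad V=\ell+2E .$$
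Weak optimality is the condition $\ell=0$. The term $E$ supplies the missing information.

**Lemma 2.** *$V(X)=0$ if and only if $X$ is a global minimizer. If $\gamma>0$, $\epsilon\le1$ and $V(X)\le\gamma\epsilon^2/4$, then $\|XX^\top-A_r\|\le\epsilon$.*

**Theorem 1 (Lyapunov function).** *Let $X$ be aligned, $\eta\in(0,1]$ and $\bar\eta=\min\{\eta,1-\eta\}$. Then $\Delta:=E(X)-E(X_+)\ge0$, and*
$$V(X_+)\le V(X)-\bar\eta\min\{\ell(X),1\}-\Delta .$$

No constant in this inequality depends on $A$. With probability $1-\delta$, Nyström initialization gives
$$V(X_0)=O\big(r\log(d/\delta)+\log\kappa_r+|\log\xi|\big);$$
see Apdx. A.7. In particular, a constant step size $\eta<1$ ensures $\ell(X_t)\le\epsilon$ for all but $V(X_0)/(\bar\eta\epsilon)$ iterations, for each $\epsilon\le1$.

### 2.3 Convergence at every stable step size

The following is our main result.

**Theorem 2 (Global optimality).** *Let $\eta\in(0,1)$.*

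1. *From every aligned $X_0$, ScaledGD converges to a full-rank critical point of $f$.*
2. *Under Nyström initialization, the limit is almost surely a global minimizer.*
3. *If also $\gamma>0$, then almost surely*
$$\limsup_{t\to\infty}\|X_tX_t^\top-A_r\|^{1/t}=\max\{|1-2\eta|,\ 1-\eta\gamma\}.$$

*Parts 2 and 3 hold for every initialization with a density on $\mathbb R^{d\times r}$.*

The rate does not depend on the rank or the condition number. The factor is at least $1-\eta$, so an arbitrarily small tail $\sigma_{r+1}>0$ destroys the quadratic convergence of the exact-parametrized case.

**The range of step sizes is sharp.** For $\eta>1$, every minimizer is unstable, with multiplier $1-2\eta<-1$. For $\eta=1$, the projection of $X_{t+2}$ onto $\operatorname{range}(X_t)$ equals $X_t$. Thus $\|X_{t+2}\|\ge\|X_t\|$, and convergence fails whenever $\|X_0\|>1$.

**The role of initialization.** Subspace iteration succeeds whenever the top $r\times r$ block of $X_0$ is invertible. This criterion is false for ScaledGD, which explains why a different argument is needed.

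**Proposition 1.** *Let $r=2$, $d\ge4$, $\sigma_1>\sigma_2>\sigma_3$ and $\eta\in(0,1)$. There is an $X_0$ with invertible top $2\times2$ block from which ScaledGD converges to a saddle point.*

### 2.4 Finite-time rates

Define the *margin* $g(X)=1-\mu_1(X)/\sigma_r\le\gamma$. By Lemma 1, the region $\{g>0\}$ is invariant. It depends only on the column space of $X$. When $r=1$ and $\gamma>0$, it contains almost every point.

**Theorem 3 (Constant step size).** *Let $\eta,\epsilon\in(0,1)$, and let $X_0$ be aligned with $g(X_0)>0$. Put $\omega=\min\{1-\eta,\eta\gamma\}$. Then $V(X_t)\le\epsilon$ for all $t\ge T$, where*
$$T=\frac{V(X_0)}{\bar\eta}+O\Big(\frac1\omega\log\frac{2\gamma\,(1+E(X_0))}{g(X_0)\,\epsilon}\Big).$$

The factor $1/\omega$ is optimal up to a constant, by Theorem 2. For an arbitrary target, the region can be reached in a known time by starting with unit steps.

**Theorem 4 (Two phases).** *Let $\gamma>0$ and $\delta,\epsilon\in(0,1)$. Let $q\ge0$ be an integer such that*
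$$\sum_{j>r}(\sigma_j/\sigma_r)^{2q+1}\le\frac{\gamma\delta^3}{54r^4}. \tag{2}$$
*Run (1) with $\eta=1$ for $q$ iterations and with $\eta=1/2$ afterwards. With probability at least $1-\delta$, we have $\|X_tX_t^\top-A_r\|\le\epsilon$ for all $t\ge T$, where*
$$T=O\Big(q+\log\frac d\delta\,\log(q+2)+\log\kappa_r+|\log\xi|+\frac1\gamma\log\frac2{\gamma\epsilon}\Big).$$

Condition (2) always holds for some $q=O(\gamma^{-1}\log\frac d{\gamma\delta})$, so $T=\tilde O(1/\gamma)$. Only the gap at $r$ matters, and the leading eigenvalues may coincide. If the tail is light enough, one can take $q=0$.

The column spaces in the first phase are those of classical subspace iteration. The additional work is to control the scale of the iterates, which are never orthonormalized.

### 2.5 Extensions to NIC and Gauss–Newton

The substitution $Z=A^{-1/2}X$ turns (1) into the NIC iteration
$$Z_{t+1}=(1-\eta)Z_t+\eta AZ_t(Z_t^\top AZ_t)^{-1}.$$
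Theorem 2 therefore answers the question of Hua and Chen (2004).

**Corollary 1.** *For $A\succ0$, every $\eta\in(0,1)$ and almost every $Z_0$, NIC converges to an orthonormal basis of a dominant $r$-dimensional eigenspace.*

Next, let $\Pi$ be the orthogonal projector onto $\operatorname{range}(X)$. Allow different step sizes inside and outside this range:
$$X_+=X+\big(\eta(I-\Pi)+\nu\Pi\big)\big(AX(X^\top X)^{-1}-X\big). \tag{3}$$
ScaledGD is the case $\nu=\eta$. The Gauss–Newton method of Liu et al. (2015), with step size $\eta$, is the case $\nu=\eta/2$.

**Theorem 5.** *If $0<\nu<1$ and $0<\eta\le2\nu$, then Theorem 2 holds for (3), with the rate replaced by*
$$\rho=\max\Big\{|1-2\nu|,\ \max_{i\le r<j}\big|1-\eta+\eta\sigma_j/\sigma_i\big|\Big\}.$$

Thus Gauss–Newton converges globally for every step size in $(0,2)$, without a line search, although the optimal residual is nonzero. The full step has $\rho=1-\gamma$.

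## 3 Global optimality for asymmetric matrix factorization

For $A\in\mathbb R^{m\times n}$, we consider the alternating form of ScaledGD (Jia et al., 2023):
$$\begin{aligned}Y_{t+1}&=(1-\eta)Y_t+\eta A^\top X_t(X_t^\top X_t)^{-1},\\ X_{t+1}&=(1-\eta)X_t+\eta AY_{t+1}(Y_{t+1}^\top Y_{t+1})^{-1}.\end{aligned} \tag{4}$$
Both factors are sketched: $X_0=A\Omega$ and $Y_0=A^\top\Omega'$, with independent Gaussian matrices of arbitrary positive variances. The case $\eta=1$ is subspace iteration. Taking $\eta>1$ is over-relaxation, as used by Wen et al. (2012).

**Theorem 6.** *Let $\eta\in(0,2)\setminus\{1\}$. Almost surely, (4) is well defined and $X_tY_t^\top$ converges to a best rank-$r$ approximation of $A$. If $\gamma>0$ and $\eta\ge\eta_*:=2/(1+\sqrt{\gamma(2-\gamma)})$, then almost surely*
$$\limsup_{t\to\infty}\|X_tY_t^\top-A_r\|^{1/t}=\eta-1 .$$

Since $\eta_*-1\le1-\sqrt\gamma$, a constant step size gives an accelerated asymptotic rate without momentum. The local rate follows from the theory of successive over-relaxation; see Oseledets et al. (2023). Our addition is global optimality from a random start. This case is simpler than the symmetric one, because the loss is monotone and weak optimality prevents a loss of rank.

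## 4 Concluding remarks and discussions

In the under-parametrized symmetric problem, every step size at which the minimizers of ScaledGD are linearly attracting also gives almost sure global convergence. Weak optimality controls the scale of the iterate, the compression of $A$ controls its subspace, and together they form a Lyapunov function.

**Future directions.** Two questions are not resolved here. First, consider $r\ge2$, a general target with $\gamma>0$, and a constant step size. We prove that the time to enter $\{g>0\}$ is almost surely finite, but we do not bound it; Theorem 4 avoids this by using unit steps. Second, Theorem 6 covers neither simultaneous updates of the two factors nor the exact choice $Y_0=0$.

## A Missing proofs for the symmetric setting

For aligned $X$, define
$$\Theta=X(X^\top X)^{-1},\quad B=X^\top A^{-1}X,\quad K=\Theta^\top A\Theta,\quad R=W^\top A\Theta,\quad C=W^\top AW .$$
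Then $A\Theta=XK+WR$ and $[\Theta,W]^{-1}=[X,W]^\top$. Hence
$$[\Theta,W]^\top A[\Theta,W]=\begin{pmatrix}K&R^\top\\R&C\end{pmatrix}\quad\text{has inverse}\quad[X,W]^\top A^{-1}[X,W].$$
Taking Schur complements gives
$$B^{-1}=K-R^\top C^{-1}R\preceq K,\qquad \hat C:=(W^\top A^{-1}W)^{-1}=C-RK^{-1}R^\top. \tag{5}$$
Taking determinants gives $\det A/\det(X^\top X)=\det C/\det B=\det K\det\hat C$. Therefore
$$e^{E}=\sigma_1\cdots\sigma_r\frac{\det B}{\det(X^\top X)},\qquad \det(KB)=\frac{\det C}{\det\hat C}. \tag{6}$$

The weak optimality proof of Li et al. (2024) uses the bound $\|K\|_F\le r/\lambda_{\min}(B)$. By (5), this fails for $r=1$ unless $X$ is an eigenvector. We do not use that bound; inequality (11) below takes its place.

### A.1 Proof of Lemma 1

We treat the general update (3), with $0<\nu\le1$ and $0<\eta\le2\nu$. Put $S=(1-\nu)I+\nu K\succ0$. Then
$$X_+=XS+\eta WR .$$
Since $\Theta^\top X_+=S$, the matrix $X_+$ has full column rank.

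Define $W'=W-\eta\Theta S^{-1}R^\top$. Direct multiplication gives $X_+^\top W'=0$, $W'^\top W'\succeq I$, and
$$W'^\top AW'=C-\eta RS^{-1}(2S-\eta K)S^{-1}R^\top. \tag{7}$$
The columns of $W'$ thus span $\operatorname{range}(X_+)^\perp$. Because $W'^\top W'\succeq I$, the min–max principle yields
$$\mu_j(X_+)\le\lambda_j(W'^\top AW'). \tag{8}$$
Finally, $2S-\eta K=2(1-\nu)I+(2\nu-\eta)K\succeq0$, so $W'^\top AW'\preceq C$. ∎

### A.2 Proof of Lemma 2

The matrix $Z=A^{-1/2}XB^{-1/2}$ has orthonormal columns, and
$$XX^\top=A^{1/2}ZBZ^\top A^{1/2},\qquad \det(Z^\top AZ)=e^{-E}\sigma_1\cdots\sigma_r$$
by (6). Hence $V=0$ exactly when $B=I$ and $Z$ spans a dominant eigenspace. By the Eckart–Young theorem, these are the global minimizers.

Suppose $\gamma>0$. Let $Z_1$ be the top $r\times r$ block of $Z$, and let $P$ project onto the first $r$ coordinates. The squared $r\times r$ minors of $Z$ sum to one, so the Cauchy–Binet formula gives
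$$e^{-E}\le1-\gamma\big(1-(\det Z_1)^2\big).$$
It follows that
$$\|ZZ^\top-P\|^2=1-\sigma_{\min}(Z_1)^2\le1-(\det Z_1)^2\le E/\gamma .$$
Since $\|A\|=1$, we obtain $\|XX^\top-A_r\|\le(e^\ell-1)+\sqrt{E/\gamma}$. Each term is at most $\epsilon/2$ when $V\le\gamma\epsilon^2/4$. ∎

### A.3 Proof of Theorem 1

**Step 1. Decrease of $E$.** Let $\nu=\eta$ and $a=(1-\eta)/\eta$. Then $S=\eta(aI+K)$ and $2S-\eta K\succeq S$. By (7),
$$W'^\top AW'\preceq C':=C-R(aI+K)^{-1}R^\top. \tag{9}$$
Evaluating the determinant of $\begin{pmatrix}aI+K&R^\top\\R&C\end{pmatrix}$ by both Schur complements gives
$$\det(aI+K)\det C'=\det C\,\det(aI+B^{-1}).$$
With (8), this implies
$$\Delta\ge\log\det(aI+K)-\log\det(aI+B^{-1}). \tag{10}$$
Since $K\succeq B^{-1}$, all eigenvalues of $(aI+B^{-1})^{-1}(aI+K)$ are at least one. By (10), their product is at most $e^\Delta$. Thus
$$aI+B^{-1}\preceq aI+K\preceq e^{\Delta}(aI+B^{-1}). \tag{11}$$

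**Step 2. The scale.** Expanding $X_+=(1-\eta)X+\eta A\Theta$ gives
$$B_+=(1-\eta)^2B+\eta(1-\eta)I+\eta^2(aI+K).$$
Let $h_\eta(b)=\big((1-\eta)b^{1/2}+\eta b^{-1/2}\big)^2$. For $\eta=1/2$, this is the scalar map behind Newton's polar iteration (Higham, 1986). By (11),
$$h_\eta(B)\preceq B_+\preceq e^\Delta h_\eta(B).$$
If $|\log b|\le\ell$, then
$$h_\eta(b)\le\big((1-\bar\eta)e^{\ell/2}+\bar\eta e^{-\ell/2}\big)^2=e^\ell\big(1-\bar\eta(1-e^{-\ell})\big)^2 .$$
The same bound holds for $1/h_\eta(b)$, because $h_\eta(b)h_\eta(1/b)\ge1$ by Cauchy–Schwarz. Using $2(1-e^{-\ell})\ge\min\{\ell,1\}$, we get
$$\|\log h_\eta(B)\|\le\ell-\bar\eta\min\{\ell,1\}. \tag{12}$$
Therefore $\ell_+\le\ell-\bar\eta\min\{\ell,1\}+\Delta$. Adding $2E_+=2E-2\Delta$ proves the theorem. ∎

### A.4 Proof of Theorems 2 and 5

Theorem 2 is the case $\nu=\eta$ of Theorem 5. Let $\mathcal T$ denote the map (3).

**Step 1. Compactness.** Write $X_+=X(S-\eta K)+\eta A\Theta$. Then
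$$B_+=(S-\eta K)B(S-\eta K)+\eta(2S-\eta K)\succeq2\eta(1-\nu)I .$$
So $X_t^\top X_t\succeq2\eta(1-\nu)\sigma_dI$ for $t\ge1$, and $\Theta_t$ is bounded. Also $\|X_+\|\le(1-\nu)\|X\|+2\|\Theta\|$. The orbit therefore stays in a compact set of full-rank matrices.

**Step 2. The gradient tends to zero.** By (7) and (8),
$$\operatorname{tr}C_+\le\operatorname{tr}C-2\eta(1-\nu)\|RS^{-1}\|_F^2 .$$
Hence $R_t\to0$. It follows that $K_t-B_t^{-1}\to0$ and $X_{t+1}-X_tS_t\to0$, so $B_{t+1}-h_\nu(B_t)\to0$. By (12),
$$\ell_{t+1}\le\ell_t-\min\{\nu,1-\nu\}\min\{\ell_t,1\}+o(1).$$
Taking upper limits shows that $\ell_t\to0$. Thus $K_t\to I$, and
$$\nabla f(X_t)=-\big(X_t(K_t-I)+W_tR_t\big)X_t^\top X_t\to0 .$$

**Step 3. Linearization.** A full-rank critical point satisfies $AX=X(X^\top X)$. After rotating its columns and choosing a suitably ordered eigenbasis of $A$, it equals $\binom{\Sigma^{1/2}}{0}$, where $A=\operatorname{diag}(\Sigma,\Sigma')$. These points form a compact set.

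For $X=\binom{\Sigma^{1/2}(I+\Phi)}{\Psi}$, we have to first order
$$A\Theta-X=\begin{pmatrix}-\Sigma^{1/2}(\Phi+\Phi^\top)\\ \Sigma'\Psi\Sigma^{-1}-\Psi\end{pmatrix}.$$
Thus $D\mathcal T$ has the following eigenvalues:

- $1$, on skew-symmetric $\Phi$;
- $1-2\nu$, on symmetric $\Phi$;
- $1-\eta+\eta\sigma_j/\sigma_i$, on the entries of $\Psi$, with $\sigma_i$ in $\Sigma$ and $\sigma_j$ in $\Sigma'$.

All of them exceed $-1$. At a non-optimal point some $\sigma_j>\sigma_i$, so one eigenvalue exceeds $1$.

**Step 4. Convergence to one point.** We have $\mathcal T(X)=X-\mathcal P_X\nabla f(X)$, where
$$\mathcal P_XU=(\eta(I-\Pi)+\nu\Pi)\,U\,(X^\top X)^{-1}$$
defines a self-adjoint positive definite operator. At critical points, $D\mathcal T=I-\mathcal P_X\nabla^2f$. By Step 3 and compactness, $\nabla^2f\preceq(2-c)\mathcal P_X^{-1}$ at all full-rank critical points, for some $c>0$.

The orbit approaches this set and its steps tend to zero. Taylor's theorem then gives, for some $c'>0$ and all large $t$,
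$$f(X_t)-f(X_{t+1})\ge c'\|X_{t+1}-X_t\|_F^2 .$$
The step length is comparable to $\|\nabla f(X_t)\|_F$, so Lemma 4 applies. This proves part 1.

**Step 5. Optimality and rate.** The map $\mathcal T(X)-(1-\nu)X$ is homogeneous of degree $-1$. Hence $D\mathcal T(sX)\to(1-\nu)I$ as $s\to\infty$, and the rational function $\det D\mathcal T$ is not identically zero. So $\mathcal T$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Every $X_t$ therefore has a density. Step 3 and Lemma 5(i) prove part 2.

Since $\mathcal T(XO)=\mathcal T(X)O$ for orthogonal $O$, the products $X_tX_t^\top$ follow a smooth map on the manifold of positive semidefinite matrices of rank $r$. They have densities there, because $X\mapsto XX^\top$ is a submersion. Passing to products removes exactly the skew-symmetric directions in Step 3. The spectral radius at $A_r$ is thus $\rho$, which lies in $(0,1)$ when $\gamma>0$. Lemma 5(ii) proves part 3. ∎

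### A.5 Proof of Proposition 1

Let $M$ be the top $2\times2$ block of $X$. The open set $\{g>0\}$ contains all minimizers. On it $\det M\ne0$, since otherwise a vector of the dominant eigenspace would be orthogonal to $X$.

If $g(X)>0$, then Lemma 1, applied with all step sizes in $(0,\eta]$, shows that the whole segment from $X$ to $X_+$ lies in this set. So the sign of $\det M$ is constant once an orbit enters it.

Suppose that every start with $\det M\ne0$ converges to a minimizer. The eventual sign of $\det M_t$ is then locally constant on $\{\det M\ne0\}$. This set has two connected components, each containing a minimizer. Hence the eventual sign equals the initial sign, and no step can reverse the sign of $\det M$.

Now take $M=\tau\begin{pmatrix}1&s\\0&1\end{pmatrix}$. For any $s$ and small enough $\tau>0$, the remaining rows can be chosen so that $(X^\top X)^{-1}=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$. Then
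$$\frac{\det M_+}{\det M}=(1-\eta)^2+\eta(1-\eta)\big(2\sigma_1+2\sigma_2-s(\sigma_1-\sigma_2)\big)+3\eta^2\sigma_1\sigma_2 .$$
This is negative for large $s$, a contradiction.

Some start with $\det M\ne0$ therefore does not converge to a minimizer. By Theorem 2 and Step 3 above, it converges to a saddle point. ∎

### A.6 Proof of Theorem 3

We first prove a gradient-dominance inequality for $E$. Its principal-angle computation is in the spirit of Alimisis and Vandereycken (2024).

**Lemma 3.** *If $g=g(X)>0$, then $\log\det(KB)\ge gE/3$.*

*Proof.* Let $\Lambda=\log A$, and let $P_s$ be the orthogonal projector onto $\operatorname{range}(A^{-s/2}W)$. Define
$$\varphi(s)=\log\det(W^\top A^{-s}W)+s\sum_{j>r}\log\sigma_j,\qquad D(s)=\operatorname{tr}(P_s\Lambda)-\sum_{j>r}\log\sigma_j\ge0 .$$
Differentiation gives $\varphi'=-D$ and $D'=-\|(I-P_s)\Lambda P_s\|_F^2$. Also $\varphi(0)=0$ and $\varphi(-1)=E$. By (6), $\varphi(1)+\varphi(-1)=\log\det(KB)$.

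For a unit vector $w\in\operatorname{range}(W)$, Jensen's inequality gives $w^\top\Lambda w\le\log\mu_1\le\log\sigma_r-g$. The quotient $w^\top A^{-s}\Lambda w/w^\top A^{-s}w$ is nonincreasing in $s$, since its derivative is minus a variance. So, for $s\ge0$, all Rayleigh quotients of $\Lambda$ on $\operatorname{range}(P_s)$ are at most $\log\sigma_r-g$.

Fix $s\ge0$. By the CS decomposition, $\operatorname{range}(P_s)$ has an orthonormal basis
$$w_i=\cos\alpha_i\,v_i+\sin\alpha_i\,u_i .$$
Here the $v_i$ form an orthonormal basis of the last $d-r$ coordinates, and the $u_i$ with $\alpha_i\ne0$ are orthonormal in the first $r$ coordinates. For these indices, put $b_i=u_i^\top\Lambda u_i-v_i^\top\Lambda v_i\ge0$. Then
$$D=\sum_ib_i\sin^2\alpha_i,\qquad b_i\cos^2\alpha_i=u_i^\top\Lambda u_i-w_i^\top\Lambda w_i\ge g .$$
The unit vector $\cos\alpha_i\,u_i-\sin\alpha_i\,v_i$ is orthogonal to $\operatorname{range}(P_s)$. Its inner product with $\Lambda w_i$ is $b_i\sin\alpha_i\cos\alpha_i$. Therefore
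$$-D'\ge\sum_ib_i^2\sin^2\alpha_i\cos^2\alpha_i\ge gD .$$
Since $D$ is nonincreasing, $D(0)\le\int_{-1}^0D=E$. We conclude that
$$-\varphi(1)=\int_0^1D\le E\,\frac{1-e^{-g}}g\le(1-g/3)E .$$
Adding $\varphi(-1)=E$ to $\varphi(1)$ gives the claim. ∎

*Proof of Theorem 3.* Call a step *good* if it starts with $\ell\le1$. By Theorem 1, at most $V(X_0)/\bar\eta$ steps are not good. At every step, $g$ is nondecreasing, while $E$ and $V$ are nonincreasing.

Put $\theta=\eta/3$. At a good step, $K\succeq B^{-1}\succeq e^{-1}I$ and $1+ae\le1/\theta$. Thus
$$(aI+K)^{-1}\succeq\theta K^{-1},\qquad(aI+B^{-1})^{-1}\succeq\theta B. \tag{13}$$

**Growth of the margin.** By (5), (9) and (13), $C'\preceq(1-\theta)C+\theta\hat C$. No eigenvalue of $A$ lies in $(\sigma_{r+1},\sigma_r)$, so
$$\sigma_r\sigma_{r+1}A^{-1}\succeq(\sigma_r+\sigma_{r+1})I-A .$$
Compressing to $W$ gives $\|\hat C\|/\sigma_r\le(1-\gamma)/(1-\gamma+g)$. With (8), we obtain
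$$g_+\ge(1-\theta)g+\frac{\theta g}{1-(\gamma-g)}\ge g+\theta g(\gamma-g).$$
While $g\le\gamma/2$, each good step multiplies $g$ by at least $1+\eta\gamma/6$. Hence $g\ge\gamma/2$ after $O\big((\eta\gamma)^{-1}\log(2\gamma/g(X_0))\big)$ good steps.

**Contraction of $V$.** Let $J=K-B^{-1}\succeq0$. By (10), (13), concavity of the logarithm and Lemma 3, a good step satisfies
$$\Delta\ge\log\det(I+\theta J^{1/2}BJ^{1/2})\ge\theta\log\det(KB)\ge\theta gE/3 .$$
Once $g\ge\gamma/2$, Theorem 1 gives
$$V_+\le V-\bar\eta\ell-\eta\gamma E/18\le(1-\omega/36)V$$
at every good step. At the first such step, $V\le1+2E(X_0)$. Adding the three counts of steps proves the theorem. ∎

### A.7 Proof of Theorem 4

Write $\Omega=\xi\Gamma$. Split $\Gamma$ into its first $r$ rows $\Gamma_1$ and the rest $\Gamma_2$, and write $A=\operatorname{diag}(\Sigma_1,\Sigma_2)$ accordingly. With probability at least $1-\delta$,
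$$\|\Gamma\|^2\le\frac{3dr}\delta,\qquad\|\Gamma_1^{-1}\|^2\le\frac{9r^3}{\delta^2},\qquad\big\|(\Sigma_2/\sigma_r)^{q+1/2}\Gamma_2\big\|_F^2\le\frac{3r}\delta\sum_{j>r}(\sigma_j/\sigma_r)^{2q+1}.$$
The first and third bounds follow from Markov's inequality. For the second, the reciprocal of each row norm of $\Gamma_1^{-1}$ is distributed as $|\mathcal N(0,1)|$. It is therefore below $\delta/(3r)$ with probability at most $\delta/(3r)$.

Work on this event and put $L=\|\Gamma\Gamma_1^{-1}\|\ge1$, so that $\log L=O(\log(d/\delta))$. Since $B_0=\xi^2\Gamma^\top A\Gamma$,
$$\ell_0=O\big(\log(d/\delta)+\log\kappa_r+|\log\xi|\big).$$

**The subspace.** For $t\le q$, $\operatorname{range}(X_t)=\operatorname{range}(A^{t+1}\Gamma)$. Let $\Xi_t=\Sigma_2^{t+1/2}\Gamma_2\Gamma_1^{-1}\Sigma_1^{-t-1/2}$. Apply (6), and keep only the first $r$ rows in the denominator:
$$e^{E_t}=\sigma_1\cdots\sigma_r\frac{\det(\Gamma^\top A^{2t+1}\Gamma)}{\det(\Gamma^\top A^{2t+2}\Gamma)}\le\det(I+\Xi_t^\top\Xi_t).$$
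For $t=0$, this gives $E_0\le2r\log L$, and hence the bound on $V(X_0)$ in Sec. 2.2. For $t=q$, condition (2) gives $E_q\le\|\Xi_q\|_F^2\le\gamma/2$. Consequently,
$$\mu_1(X_q)\le e^{\gamma/2}(1-\gamma)\sigma_r\le(1-\gamma/2)\sigma_r,$$
so $g(X_q)\ge\gamma/2$.

**The scale.** A unit step has $B_+=K\succeq B^{-1}$, and therefore $\ell_+\le\ell+\log\lambda_{\max}(KB)$. Let $Z$ be as in Apdx. A.2, let $Z_\perp$ be an orthonormal complement, and put $H=Z^\top AZ$. Then $B^{1/2}KB^{1/2}=H^{-1}Z^\top A^2ZH^{-1}$, so
$$\lambda_{\max}(KB)=1+\|Z_\perp^\top AZH^{-1}\|^2\le1+\|Z_\perp^\top AZ_\perp\|\,\|H^{-1}\|.$$

At time $t<q$, the columns of $Z$ span $A^{k/2}\Gamma$, where $k=2t+1$. We bound both norms by the power-scheme argument of Halko et al. (2011).

- A unit vector $z=A^{k/2}\Gamma c$ satisfies $z^\top A^{-k}z\le L^2\|\Gamma_1c\|^2\le L^2\sigma_r^{-k}$. Jensen's inequality gives $z^\top Az\ge L^{-2/k}\sigma_r$.
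- For a unit vector $z\perp Z$, the vector $y=A^{k/2}z$ satisfies $\Gamma^\top y=0$. With $y_2$ its last $d-r$ entries, $z^\top A^kz=\|y\|^2\le L^2\|y_2\|^2\le L^2\sigma_{r+1}^k$. Jensen's inequality gives $z^\top Az\le L^{2/k}\sigma_{r+1}$.

Thus $\lambda_{\max}(K_tB_t)\le2L^{4/(2t+1)}$. Summing logarithms,
$$\ell_q\le\ell_0+O\big(q+\log L\,\log(q+2)\big).$$

Finally, apply Theorem 3 from $X_q$, with $\eta=1/2$ and accuracy $\gamma\epsilon^2/4$. Lemma 2 completes the proof. ∎

## B Missing proofs for the asymmetric setting

*Proof of Theorem 6.* The two factors stay in the column and row spaces of $A$. We may therefore assume that $A$ is $d\times d$, diagonal and positive definite.

Each half-step multiplies one factor by $1-\eta\ne0$ and adds a smooth function of the other. It is thus a diffeomorphism of its domain. By induction, every iterate has a density and almost surely has full-rank factors.

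**Step 1. Compactness.** Let $N=XY^\top$, and let $\Pi_X,\Pi_Y$ project onto its column and row spaces. The half-steps act by
$$N\mapsto N+\eta\Pi_X(A-N),\qquad N\mapsto N+\eta(A-N)\Pi_Y .$$
A half-step of Frobenius length $s$ lowers $\|N-A\|_F^2$ by $(2-\eta)s^2/\eta$. In particular, the products are bounded and the step lengths tend to zero.

Each half-step also multiplies $Y^\top A^{-1}X-I$ by $1-\eta$. So $r$ eigenvalues of $A^{-1}N$ tend to one, and every limit point has rank $r$. The products stay in a compact subset of the manifold of rank-$r$ matrices.

**Step 2. Convergence.** Let $s_1,s_2$ be the lengths of the two half-steps from $N_t$. The map $N\mapsto(A-N)\Pi_Y$ is Lipschitz on this compact set. Hence the Riemannian gradient of the loss at $N_t$ has norm $O(s_1+s_2)$.

The loss falls by at least a constant times $(s_1+s_2)^2$, and $\|N_{t+1}-N_t\|_F\le s_1+s_2$. By Lemma 4, $N_t$ converges. Its limit satisfies $\Pi_XA=N=A\Pi_Y$, so it consists of $r$ terms of a singular value decomposition of $A$.

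**Step 3. Optimality and rate.** Linearize both factors as in Apdx. A.4. One full iteration multiplies the perturbation of the selected $r\times r$ block of $N$ by $(1-\eta)^2$.

For a selected $\sigma_i$ and an unselected $\sigma_j$, put $\beta=\sigma_j/\sigma_i$. The corresponding entries $x,y$ of the two factors obey
$$y_+=(1-\eta)y+\eta\beta x,\qquad x_+=(1-\eta)x+\eta\beta y_+ .$$
The eigenvalues $z$ of this map solve $(z+\eta-1)^2=\eta^2\beta^2z$.

At a non-optimal limit some $\beta>1$, and then one root exceeds one. Since $(X,Y)\mapsto XY^\top$ is a submersion, $N_t$ has a density on the manifold. Lemma 5(i) excludes such limits almost surely.

At $A_r$, every $\beta\le1-\gamma$. The condition $\eta\ge\eta_*$ gives $\eta^2\beta^2\le4(\eta-1)$, so both roots have modulus $\eta-1$. The spectral radius is therefore $\eta-1$, and Lemma 5(ii) gives the rate. ∎

## C Other useful lemmas

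**Lemma 4 (Absil et al., 2005).** *Let $F$ be real analytic on a Euclidean space, and let $(x_t)$ have a limit point. Suppose that, for some $c>0$ and all large $t$,*
$$F(x_t)-F(x_{t+1})\ge c\,\|\nabla F(x_t)\|\,\|x_{t+1}-x_t\|,$$
*and that $F(x_{t+1})=F(x_t)$ implies $x_{t+1}=x_t$. Then $(x_t)$ converges.*

The proof uses only the Łojasiewicz inequality near one limit point. It therefore applies, in a chart, to an analytic submanifold containing that point, with the Riemannian gradient.

The next lemma is a form of the stable manifold argument used by Lee et al. (2016). We include a proof because our maps need not be invertible.

**Lemma 5.** *Let $(x_t)$ be a random orbit of a $C^1$ map $\mathcal T$ defined on an open subset of a manifold, and suppose that every $x_t$ has a density.*

*(i) Almost surely, the orbit does not converge to a fixed point at which $D\mathcal T$ has spectral radius greater than one.*

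*(ii) If $x_*$ is a fixed point with spectral radius $\rho\in(0,1)$, then $\limsup_t\|x_t-x_*\|^{1/t}=\rho$ almost surely on the event $x_t\to x_*$.*

*Proof.* Work in a chart at a fixed point $x_*$ with spectral radius $\rho$. Let $0<\rho'<\rho$ with $\rho'\le1$. We claim that, for small $\varepsilon$, the closed set
$$\mathcal S=\{x:\ \|\mathcal T^t(x)-x_*\|\le\varepsilon\rho'^{\,t}\text{ for all }t\ge0\}$$
has measure zero.

Split the space as $U\oplus U'$, the real invariant subspaces of $D\mathcal T(x_*)$ for eigenvalues of modulus equal to $\rho$ and less than $\rho$. Choose $\rho''\in(\rho',\rho)$ above the spectral radius on $U'$. In suitable norms, the derivative stretches vectors of $U$ by more than $\rho''$ and has norm less than $\rho''$ on $U'$.

Suppose two points near $x_*$ differ by $u+u'$, with $\|u\|\ge\|u'\|$. By continuity of $D\mathcal T$, the difference of their images has the same property, and $\|u_+\|\ge\rho''\|u\|$. Since $\rho''>\rho'$, two distinct points of $\mathcal S$ cannot differ by a vector of $U$. Fubini's theorem proves the claim.

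For (i), take $\rho'=1$ and cover the fixed points in question by countably many of the resulting open $\varepsilon$-balls. An orbit converging to one of these points eventually lies in one of the corresponding null sets. This event has probability zero.

For (ii), the upper bound follows by using norms in which $\|D\mathcal T(x_*)\|$ is arbitrarily close to $\rho$. If the upper limit is smaller than some rational $\rho'<\rho$, then $x_t$ lies in the corresponding set $\mathcal S$ for all large $t$. This event also has probability zero. ∎
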